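# Dual Coordinate Relaxation for Bounded Convex Programs: Componentwise Relative Error ε in Õ(n/ε) Single-Price Steps

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem

$$\min\{ f(x) \mid Ex \ge b,\ x\in S\}, \tag{P}$$

where $S$ is a compact convex subset of the nonnegative orthant, $f$ is convex, lower semicontinuous, nonnegative and bounded, and $E$ has $n$ rows with entries of either sign. We give a randomized dual relaxation method that changes one multiplier at a time. If (P) is feasible, it uses an expected $\tilde O(n/\varepsilon)$ Lagrangian minimizations to find $x\in S$ with

$$f(x)\le(1+\varepsilon)f^*+\eta,\qquad Ex\ge b-\varepsilon(|E|x+|b|)-\eta\mathbf 1 .$$

The size of the data and the absolute tolerance $\eta$ enter only through logarithms. No smoothness, strict convexity or constraint qualification is needed. If $S$ is a box and $f$ is separable, with unit-cost scalar minimizations, the expected number of real arithmetic operations is $\tilde O(Z/\varepsilon)$, where $Z$ counts the nonzeros, rows and columns of $E$. In particular, mixed packing and covering linear programs can be solved to relative accuracy $\varepsilon$ in $\tilde O(Z/\varepsilon)$ expected operations, independently of their width. The best earlier width-independent bound that is nearly linear in $Z$ is, to our knowledge, $\tilde O(Z/\varepsilon^2)$.

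KEY WORDS: coordinate relaxation, overrelaxation, componentwise error, packing and covering

## 1. Introduction

Our subject is the convex program

$$\text{Minimize } f(x)\quad\text{subject to } Ex\ge b,\ x\in S, \tag{P}$$

with $E=[e_{ij}]$ an $n\times m$ matrix. Its optimal value is $f^*$, which is $+\infty$ if (P) is infeasible. We write $E_i$ for the $i$th row of $E$ and $\mathbf 1$ for a vector of ones. The absolute value $|\cdot|$, the positive part $[\cdot]^+$ and the negative part $[\xi]^-=[-\xi]^+$ act entrywise. The symbol $\tilde O$ hides a fixed power of a logarithm, which each result specifies.

**Assumption A:** $S$ is a nonempty compact convex subset of $[0,+\infty)^m$, and $f$ is convex and lower semicontinuous on $S$. A number $U\ge1$ is known with $0\le f(x)\le U$ and $|E_ix-b_i|\le U$ for all $x\in S$ and all $i$.

Attaching a price $p_i\ge0$ to each row gives the dual functional

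$$q(p)=\min\{f(x)+\langle p,b-Ex\rangle\mid x\in S\}.$$

Many classical methods for network flow, entropy maximization and quadratic programming improve $q$ one price at a time. Tseng [1] placed them in one framework and proved convergence for strictly convex costs. These methods have cheap steps, and they need neither curvature constants nor a well scaled matrix. Their known rates, however, depend on exactly such quantities [2], [3].

We ask how many single-price steps are needed when nothing is assumed about curvature or scaling. The measure of error should then be insensitive to scaling too. Given $\varepsilon,\eta\in(0,1/2]$, we call $x\in S$ an *$(\varepsilon,\eta)$-solution* if

$$f(x)\le(1+\varepsilon)f^*+\eta,\qquad Ex\ge b-\varepsilon(|E|x+|b|)-\eta\mathbf 1. \tag{1.1}$$

Apart from $\eta$, which will cost only logarithms, this is the componentwise backward error of Oettli and Prager [4]: $x$ becomes feasible after each entry of $E$ and $b$ is changed by a fraction $\varepsilon$. For packing and covering rows it is the usual notion of relative error.

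For such rows, price-directive decomposition needs $\tilde O(n/\varepsilon^2)$ Lagrangian minimizations [5]–[7]. Explicit mixed packing and covering programs of size $Z$ take $\tilde O(Z/\varepsilon^2)$ operations [8]. Bounds proportional to $1/\varepsilon$ have been obtained by restricting to pure packing or pure covering [9], [10], or by paying a polynomial factor in the width or the dimension [11]–[13].

We obtain a $1/\varepsilon$ bound without either restriction. We prove it first for a system

$$c_i(x)\ge0,\quad i=1,\dots,n,\qquad x\in S. \tag{F}$$

**Assumption B:** $S$ is nonempty and $|c_i(x)|\le U$ on $S$, with $U\ge1$ known. For each $p\ge0$, an *oracle* returns the value $h(p)=\max\{\langle p,c(x)\rangle\mid x\in S\}$, a maximizer $x$, and $c(x)$.

Our algorithm produces one of two outputs:

**(I)** A vector $p\ge0$ with $h(p)<0$. This proves that (F) has no solution.

**(II)** Oracle answers $x^k$ and weights $w_k\ge0$ with sum one, such that

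$$\sum_k w_kc_i(x^k)\ \ge\ -\varepsilon\sum_kw_k|c_i(x^k)|-\eta,\qquad i=1,\dots,n. \tag{1.2}$$

The main result (Proposition 2) is that, under Assumption B, an expected $O(n\varepsilon^{-1}\log^3(nU/\varepsilon\eta))$ oracle calls suffice. Except at restarts, consecutive calls differ in one price. From this we derive:

1. an $(\varepsilon,\eta)$-solution of any feasible (P) satisfying Assumption A, in $\tilde O(n/\varepsilon)$ calls;
2. nearly linear running time for separable costs on a box;
3. $1/\varepsilon$ bounds for mixed packing and covering and for fractional packing of spanning trees.

Operation counts are in exact real arithmetic. Rounding to an integer and drawing a uniform or exponential random number each count as one operation. Randomness affects only the running time, not the validity of the output.

The algorithm is described in §2 and analyzed in §3. In §4 we replace its exact line search by bisection. In §5 we apply it to (P), and in §6 we treat special cases and compare with earlier methods. §7 concludes.

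## 2. Level Relaxation Algorithm

In [1], every step must improve the dual functional by a definite amount. We use the opposite extreme of overrelaxation: a price moves past the line optimum until the functional regains its former value. The prices therefore circulate near one level surface, and the primal output is an average along the way.

Multiply $c$ by $3/\eta$, so that the absolute tolerance in (1.2) becomes 3. Then $|c_i|\le M-1$, where $M=\lceil 3U/\eta\rceil+1$. We keep this normalization through §4. For $p\in\Re^n$ define

$$H(p)=h([p]^+)+\|[p]^+\|_1+M\|[p]^-\|_1. \tag{2.1}$$

As a function of $p_i$ alone, $H$ has slope $-M$ on the negative half-line. On the positive half-line it is convex with slopes in $[-M,M]$. Hence it is convex and $M$-Lipschitz along every coordinate line. Also,

$$H(p)<\|p\|_1\ \Rightarrow\ h([p]^+)<0. \tag{2.2}$$

If $x$ is the oracle's answer at $[p]^+$, put

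$$g_i=\begin{cases}c_i(x)+1&\text{if }p_i\ge0,\\-M&\text{if }p_i<0.\end{cases} \tag{2.3}$$

Then $|g_i|\le M$ and $g_i\le c_i(x)+1$. If $H$ is differentiable at $p$ and no $p_i$ is zero, then $g=\nabla H(p)$, whichever maximizer is returned.

Let $L$ be the least positive integer with $2^L\ge27n^2ML^2$, so that $L=O(\log nM)$. Set

$$\Lambda=3L,\quad F=nL,\quad B=9\Lambda/\varepsilon,\quad T=3\Lambda MF,\quad K=\lceil40FB\rceil. \tag{2.4}$$

Note that $3nT\le2^L$ and $K=O(nL^2/\varepsilon)$.

**Reflection of Coordinate $i$**

> Given $p\in[-3,3]^n$ with $g_i\neq0$, let $\phi(z)$ be the value of $H$ when $p_i$ is replaced by $z$. Let $z_\infty=-3\,\mathrm{sgn}(g_i)$, and draw $\xi$ uniformly from $(0,1/K)$.
>
> If $\phi(z_\infty)\le\phi(p_i)+\xi$, set $p_i\leftarrow z_\infty$ and *exit*.
>
> Otherwise set $p_i\leftarrow z$, where $z$ is the point between $p_i$ and $z_\infty$ with
> $$\phi(z)=\phi(p_i)+\xi. \tag{2.5}$$

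Since $\phi$ is convex and $\xi>0$, this point exists and is unique. The perturbation $\xi$ is what will permit an inexact line search.

The order of relaxation is governed by three numbers per constraint: an accumulated residual $v_i$, a scale $a_i$, and a mileage $s_i$. We describe their evolution in an artificial continuous time $t$.

**Level Relaxation (LR) Trial**

> *Start.* At $t=0$, draw $p$ uniformly from $[0,1/(nM)]^n$ and, independently, $v$ uniformly from $[-1,1]^n$. Set $a_i=M$ and $s_i=0$ for all $i$.
>
> *Drift.* Between the events below, $p$, $x$ and $g$ are constant, and
> $$dv_i/dt=g_i/a_i,\qquad ds_i/dt=|g_i|/a_i. \tag{2.6}$$
>
> *Reflection.* Coordinate $i$ has a Poisson clock of rate
> $$\lambda_i=[\mathrm{sgn}(v_i)g_i]^+/a_i. \tag{2.7}$$
> When it rings, reflect coordinate $i$ and recompute $x$ and $g$.
>
> *Adjustment.* At each integer time $0<t<T$, for $i=1,\dots,n$ in turn:
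>
> - if $|v_i|\ge\Lambda$, *contract*: $v_i\leftarrow v_i-\Lambda\,\mathrm{sgn}(v_i)$, $\ a_i\leftarrow\max\{a_i/2,M\}$, $\ s_i\leftarrow0$;
> - otherwise, if $s_i\ge B$, *expand*: $a_i\leftarrow2a_i$, $\ s_i\leftarrow0$.
>
> *Termination.* On exit, return $[p]^+$ if $h([p]^+)<0$, and abandon the trial if not. At $t=T$, return the successive points $x$, each weighted by the fraction of $[0,T]$ during which it was current. Abandon the trial as soon as the total number of contractions reaches $F$ or the total number of rings reaches $K$.

The *LR algorithm* repeats independent trials until one is not abandoned.

Roughly speaking, a coordinate is reflected only while $|v_i|$ is growing, and the reflection reverses that growth. An expansion slows the clock of a constraint whose residuals have been cancelling. A contraction speeds it up when they have not. Although $T$ is large, only rings and actual adjustments will cost any work.

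## 3. Main Convergence Theorem

We show that a trial is rarely abandoned and that its output is always valid. The first two lemmas are bookkeeping. The remaining three bound the number of contractions.

The adjustments of coordinate $i$ divide time into *stages*, during each of which $a_i$ is constant. Since $a_i\ge M$, both $v_i$ and $s_i$ drift by at most one per unit time. Consequently

$$|v_i|<\Lambda+1,\qquad s_i<B+1 \tag{3.1}$$

throughout the trial.

**Lemma 1** If a trial reaches time $T$, its output satisfies (II).

**Proof:** Fix $i$. By (2.6) and (3.1), the integral of $g_i$ over a stage of scale $a$ has absolute value at most $(2\Lambda+2)a\le3\Lambda a$.

Call a stage *good* if it ends in an expansion. Over a good stage of scale $a$, the integral of $|g_i|$ is at least $Ba$. So the sum $A$ of the scales of the good stages satisfies

$$A\le B^{-1}\int_0^T|g_i|\,dt.$$

Now take a stage of scale $a>M$ that is not good. It ends in a contraction or at time $T$. It is therefore the last stage of a maximal time interval on which $a_i\ge a$. That interval was opened by the expansion ending a good stage of scale $a/2$, and distinct stages are matched in this way to distinct good stages. Hence these stages have total scale at most $2A$.

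Finally, there were fewer than $F$ contractions, so at most $F$ stages of scale $M$ are not good. Summing over all stages and using (2.4),

$$\Big|\int_0^Tg_i\,dt\Big|\le3\Lambda(3A+MF)\le\varepsilon\int_0^T|g_i|\,dt+T. \tag{3.2}$$

The function $\psi(r)=r+\varepsilon|r|$ is increasing, and $\psi(r+1)\le\psi(r)+2$. By (3.2), the time average of $\psi(g_i)$ is at least $-1$. Since $g_i\le c_i(x)+1$, the time average of $\psi(c_i(x))$ is at least $-3$. In our normalization this is (1.2). Q.E.D.

**Lemma 2** A trial makes at most $3F$ adjustments. The probability that it is abandoned at the $K$th ring is at most $1/8$.

**Proof:** An expansion from scale $a$ requires $B\le s_i\le MT/a$. Hence $\log_2(a_i/M)$ never exceeds $\log_2T\le L$. This quantity starts at zero, rises by one at an expansion, and falls by at most one at a contraction. There are at most $F$ contractions, so there are at most $F+nL=2F$ expansions.

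It follows that there are at most $3F+n\le4F$ stages in all. By (3.1), their total mileage is at most $4F(B+1)\le5FB$. The expected number of rings equals the expected integral of $\sum_i\lambda_i$ over the trial. Since $\lambda_i\le ds_i/dt$, this is at most $5FB$. Markov's inequality and $K\ge40FB$ finish the proof. Q.E.D.

The initial $p$ has a density. Each reflection that does not exit replaces one coordinate by a value that has a conditional density given the past, because $\xi$ does and $\phi$ is Lipschitz. By induction and Fubini's theorem, the prices visited before exit avoid any given null set almost surely. Since $H$ is Lipschitz, we have $g=\nabla H(p)$ at all of them. In the next three lemmas we may therefore take $g(p)$ to be the vector of right partial derivatives of $H$.

The first of these lemmas says that a reflection carries the outgoing flux into no more than the incoming flux.

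**Lemma 3** Fix all prices other than $p_i$, and let $\sigma\in\{-1,1\}$. Apply the reflection to the measure $[\sigma\phi'(z)]^+dz$ on $[-3,3]$, discarding the mass that exits. The resulting measure is at most $[\sigma\phi'(z)]^-dz$.

**Proof:** By symmetry take $\sigma=1$. Let $J^+$ and $J^-$ be the intervals on which $\phi'>0$ and $\phi'<0$ respectively. On each of them $\phi$ is strictly monotone and absolutely continuous.

The map $\phi$ sends the measure $\phi'dz$ on $J^+$ to Lebesgue measure on $\phi(J^+)$. Adding the independent variable $\xi$ gives a measure that is still at most Lebesgue measure.

If there is no exit, the new point lies to the left of the old one and has a larger value of $\phi$. So it lies in $J^-$, and it is obtained from its level by inverting $\phi$ on $J^-$. This inverse sends Lebesgue measure on $\phi(J^-)$ to $|\phi'|dz$ on $J^-$. Q.E.D.

Let $\pi$ be the probability measure on $[-3,3]^n\times\Re^n$ with density

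$$\rho(v)=12^{-n}e^{-\|v\|_1}$$

with respect to $dp\,dv$. It does not depend on the scales, and this is essential below.

**Lemma 4** Hold the scales $a_i\ge M$ fixed. Let $(p,v)$ evolve by drift and reflection only, with no limit on the number of rings, and discard paths that exit. If the initial measure is at most $C\pi$, then so is the measure at every later time.

**Proof:** Put

$$\lambda=\sum_i[\mathrm{sgn}(v_i)g_i]^+/a_i,\qquad\lambda^-=\sum_i[\mathrm{sgn}(v_i)g_i]^-/a_i .$$

Let $\mu^k_t$ be the part of the measure at time $t$ that comes from paths with at most $k$ reflections, and let $\mu_t^{-1}=0$. We show by induction on $k$ that $\mu^k_t\le C\pi$ for all $t$.

Assume this for $k-1$. A reflection leaves $v$ unchanged. By Lemma 3, applied to each $i$ with $\sigma=\mathrm{sgn}(v_i)$, reflections out of $\mu^{k-1}_r$ create mass at time $r$ with density at most $C\lambda^-\rho$ per unit time.

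Fix $(p,v)$ and $t$. Let $v(r)$, $0\le r\le t$, be the drift path with prices $p$ that ends at $v(t)=v$. Define

$$G(r)=\rho(v(r))\exp\Big(-\int_r^t\lambda(p,v(u))\,du\Big).$$

The exponential factor is the probability of no ring between $r$ and $t$. For fixed $p$ the drift is a translation in $v$, so it preserves Lebesgue measure. Splitting paths according to the time of their last reflection, if any, we find that the density of $\mu_t^k$ is almost everywhere at most

$$C\Big(G(0)+\int_0^t\lambda^-(p,v(r))\,G(r)\,dr\Big). \tag{3.3}$$

Along the drift, $d\|v(r)\|_1/dr=\lambda-\lambda^-$ for almost every $r$. Hence $G'=\lambda^-G$ almost everywhere, and (3.3) equals $CG(t)=C\rho(v)$. This completes the induction.

The total ring rate is at most $n$, so there are finitely many reflections almost surely. Letting $k\to\infty$ proves the lemma. Q.E.D.

In a trial the scales depend on the past, so Lemma 4 does not apply directly. We deal with this by summing over all possible records of adjustments.

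**Lemma 5** The probability that a trial makes $F$ contractions is at most $1/8$.

**Proof:** Record each adjustment by its time, coordinate and type, in the order performed. There are at most $2nT$ possible entries. By Lemma 2, the record up to the $F$th contraction has at most $3F$ entries. So the number of possible such records is at most

$$(2nT+1)^{3F}\le2^{3LF}. \tag{3.4}$$

Fix one record, and define a comparison process as follows. It starts, drifts and reflects like a trial, with no limit on rings. It performs exactly the recorded adjustments at the recorded times, without consulting the tests. It is discarded if it exits, or if $|v_i|<\Lambda$ when a recorded contraction of coordinate $i$ is due.

Run the trial and the comparison process with the same random numbers. If the trial produces the given record, the two agree up to its last entry, and the comparison process survives that entry. It therefore suffices to bound the probability of this survival.

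The initial law of $(p,v)$ is at most $C\pi$ with

$$C=(6enM)^n\le2^{nL}=2^F.$$

Between adjustments, the scales of the comparison process are deterministic, so Lemma 4 preserves a bound of this form. An expansion does not change $(p,v)$. A contraction restricts to $|v_i|\ge\Lambda$ and moves $v_i$ toward zero by $\Lambda$, an operation that sends $\pi$ to exactly $e^{-\Lambda}\pi$. After $F$ contractions the surviving mass is thus at most $2^Fe^{-\Lambda F}$.

Multiplying by (3.4), and using $\Lambda=3L$ and $L\ge4$, we bound the probability in the lemma by

$$\big(2(2/e)^{3L}\big)^F\le1/8.$$

Q.E.D.

**Proposition 1** Under Assumption B, an LR trial returns an output of type (I) or (II) with probability at least $3/4$, and is otherwise abandoned. It performs fewer than $K=O(nL^2/\varepsilon)$ reflections.

**Proof:** Initially $H(p)\le M\|p\|_1\le1$. Each reflection raises $H$ by at most $1/K$, so $H(p)\le2$ throughout. At an exit $\|p\|_1\ge3$, and (2.2) gives output (I). At time $T$, Lemma 1 gives output (II). By Lemmas 2 and 5, the other two endings have total probability at most $1/4$. Q.E.D.

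## 4. Inexact Line Search and Implementation

Equation (2.5) cannot in general be solved with finitely many oracle calls. We replace it by the following step, leaving the exit test unchanged.

**Inexact Reflection**

> Divide $[-3,3]$ into $48MK^2$ equal cells. Find by bisection the cell containing the solution $z$ of (2.5), and draw the new $p_i$ uniformly from that cell.

Bisection applies because, on the segment from $p_i$ to $z_\infty$, the inequality $\phi<\phi(p_i)+\xi$ holds exactly at the points before $z$. It takes $O(\log MK)$ oracle calls.

**Proposition 2** Let Assumption B hold, let $\varepsilon,\eta\in(0,1/2]$, and put $\ell=\log(nU/\varepsilon\eta)$. The LR algorithm with inexact reflections has the following properties.

(a) It terminates almost surely with an output of type (I) or (II). The expected number of trials is at most 2.

(b) Each trial makes $O(n\ell^3/\varepsilon)$ oracle calls. Consecutive calls within a trial differ in at most one price.

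(c) Suppose that the oracle lists the components of $c(x)$ that have changed since its previous call, and that a trial sees $Q$ such changes in all. Then the trial needs $O((n\ell^3/\varepsilon+Q)\ell)$ operations besides those of the oracle.

**Proof:** (a) Output (I) is checked before it is returned. The proof of Lemma 1 does not depend on how new prices are chosen, so output (II) is also valid.

Compare an exact and an inexact reflection from the same point. They exit with the same probability. On the event of no exit, the exact point $z$ has density $K|\phi'(z)|$ on an interval, and zero elsewhere. On that interval the density is monotone and at most $KM$. Its total variation as a function on $\Re$ is therefore at most $2KM$.

The inexact reflection replaces this density by its averages over cells of width $w=1/(8MK^2)$. This changes it by at most $2KMw$ in $L^1$. So the two reflections can be coupled to agree except with probability $KMw=1/(8K)$.

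A trial has fewer than $K$ reflections. Hence an exact and an inexact trial can be coupled so that their paths $(p,v,a,s)$ agree except with probability $1/8$. By Proposition 1, an inexact trial succeeds with probability at least $5/8$.

(b) There are fewer than $K=O(n\ell^2/\varepsilon)$ reflections. Each makes $O(\ell)$ calls along one coordinate line, the last of them at the new point.

(c) For each $i$, store $v_i$ and $s_i$ as of the last time they were touched. While $g_i$ and $a_i$ stay fixed, both are affine in $t$. The next ring of clock $i$ can then be computed in $O(1)$ operations from an exponential random number. So can the next integer time at which $i$ is due for adjustment.

Keep these times in a priority queue and jump from each event to the next. The times of coordinate $i$ are recomputed only when it rings, when it is adjusted, or when $g_i$ changes. Redrawing the exponential number then is legitimate, since that distribution is memoryless.

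By (2.3), $g_i$ changes only if $c_i(x)$ or $p_i$ does. The bound of $3F$ adjustments in Lemma 2 holds for any choice of new prices. So there are $O(n+K+F+Q)$ queue operations, each costing $O(\ell)$. The two norms in (2.1) are updated in $O(1)$ operations per call. Q.E.D.

**Note:** Even with no sparsity, the overhead is $\tilde O(n)$ operations per call. Apart from the oracle and the output, the algorithm stores $O(n)$ numbers.

## 5. Convex Costs and Linear Constraints

We return to (P). The cost is treated as one more constraint, $f(x)\le\tau$, and $\tau$ is located by bisection. Throughout, $\bar x=\sum_kw_kx^k$ denotes the average formed from an output of type (II).

### 5.1 General Costs

**Proposition 3** Let Assumption A hold and let (P) be feasible. Suppose that an oracle returns a minimizer of $p_0f(x)-\langle p,Ex\rangle$ over $S$, and its cost, for any $(p_0,p)\ge0$. Then an expected $O(n\varepsilon^{-1}\log^4(nU/\varepsilon\eta))$ calls yield an $(\varepsilon,\eta)$-solution $\bar x$, together with a vector $\hat p\ge0$ such that

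$$f(\bar x)\le(1+\varepsilon)q(\hat p)+\eta.$$

**Proof:** For $\tau\in[0,U]$, apply Proposition 2 with tolerances $\varepsilon/3$ and $\eta/4$ to

$$c_0(x)=\tau-f(x),\qquad c_i(x)=E_ix-b_i,\quad i=1,\dots,n.$$

In case (I), feasibility of (P) forces $p_0>0$, and then $q(p/p_0)>\tau$.

In case (II), use $|c_i(x^k)|\le|E_i|x^k+|b_i|$, which holds because $x^k\ge0$. Then (1.2) gives the second inequality of (1.1). Similarly, $|c_0|\le\tau+f$ and the convexity of $f$ give

$$(1-\varepsilon/3)f(\bar x)\le(1+\varepsilon/3)\tau+\eta/4,$$

so that $f(\bar x)\le(1+\varepsilon)\tau+\eta/2$.

At $\tau=U$ only case (II) can occur, and $q(0)\ge0$. After $O(\log(U/\eta))$ bisection steps we therefore have a vector $\hat p\ge0$ and an output of type (II) for some $\tau\le q(\hat p)+\eta/4$. Since $q(\hat p)\le f^*$, both claims follow. Q.E.D.

**Note:** If $f$ is strictly convex, as in [1], then $\bar x$ tends to the unique optimal solution as $\varepsilon,\eta\to0$. Indeed, by (1.1), compactness and lower semicontinuity, every limit point is feasible and optimal.

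### 5.2 Separable Costs

When $f$ is separable, a change in one price affects only the variables in that row. The algorithm might nevertheless spend most of its steps on a few dense rows. We avoid this by splitting all rows and columns into pieces of bounded size. The new constraints have mixed signs and unknown natural scales, but (1.2) is unaffected by either.

**Proposition 4** Let $S\subseteq[0,U]^m$ be a product of nonempty closed intervals, where $U\ge1$. Let $f(x)=\sum_jf_j(x_j)$, with each $f_j$ convex, lower semicontinuous and valued in $[0,U]$, and let $|e_{ij}|,|b_i|\le U$. Count as one operation an evaluation of $f_j$, or a minimization of $\alpha f_j(z)+\beta z$ over the $j$th interval with $\alpha\ge0$. Let $Z$ be $m+n$ plus the number of nonzeros of $E$. Then an expected

$$O\big(Z\varepsilon^{-1}\log^6(ZU/\varepsilon\eta)\big)$$

operations either establish that (P) is infeasible or yield an $(\varepsilon,\eta)$-solution. If $f=0$, the exponent 6 can be replaced by 5.

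**Proof:** Fix $\tau\in[0,mU]$. Write the conditions $f(x)\le\tau$ and $Ex\ge b$ as $P_i(x)\le N_i(x)$ for $i=0,\dots,n$, where $P_0=f$, $N_0=\tau$, and

$$P_i(x)=\sum_j[e_{ij}]^-x_j+[b_i]^+,\qquad N_i(x)=\sum_j[e_{ij}]^+x_j+[b_i]^-\qquad(i\ge1).$$

*The split system.* Build an *upper* circuit that computes the $P_i$ and a *lower* circuit that computes the $N_i$. Each has three parts:

- for each $j$, a binary tree of copy gates that makes one copy of $x_j$ for each nonzero linear term containing it;
- one gate for each term, whose input is $|e_{ij}|$ times a copy, or $f_j(x_j)$, or a constant;
- for each $i$, a binary tree of addition gates that sums the terms.

With balanced trees there are $O(Z)$ gates, and at most $D=O(\log Z)$ of them lie on any path.

Give each gate a variable $y\in[0,(m+1)U^2]$, and let $\mathrm{in}(y)$ be its input expression. Impose the constraints

$$y-\mathrm{in}(y)\ge0\ \ \text{(upper gates)},\qquad \mathrm{in}(y)-y\ge0\ \ \text{(lower gates)},\qquad y_i^N-y_i^P\ge0, \tag{5.1}$$

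where $y_i^P$ and $y_i^N$ are the output gates for $P_i$ and $N_i$. If (P) has a feasible point of cost at most $\tau$, the exact gate values solve (5.1).

Apply Proposition 2 to (5.1), over the product of $S$ and the gate intervals, with tolerances

$$\varepsilon'=\frac{\varepsilon}{4(2D+1)},\qquad\eta'=\frac{\eta}{4(2\Theta+1)},\qquad\text{where }\Theta=(m+1)DU.$$

*Work.* Each constraint contains at most three variables, and each variable occurs in at most three constraints. The Lagrangian is separable. So after a change in one price, the oracle takes $O(1)$ operations and changes $O(1)$ variables and constraint values. The averages are maintained by updating the running total of a variable only when it changes.

All constraint values are bounded by a polynomial in $ZU$. By Proposition 2, the expected work for one value of $\tau$ is $O(Z\varepsilon^{-1}\log^5(ZU/\varepsilon\eta))$.

*Accuracy.* Output (I) shows that $f^*>\tau$. Consider output (II), and let bars denote weighted averages. Each constraint in (5.1) has the form $\alpha-\beta\ge0$ with $\alpha,\beta\ge0$ on the box. Hence (1.2) gives

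$$\bar\alpha\ge r\bar\beta-\eta',\qquad r=\frac{1-\varepsilon'}{1+\varepsilon'}. \tag{5.2}$$

All gate inputs are affine except the terms $f_j(x_j)$. These occur only in the upper circuit, and their averages are at least $f_j(\bar x_j)$.

Apply (5.2) gate by gate. An output depends on at most $m+1$ terms. The path of each term has at most $D$ gates, and an additive error on that path is multiplied by at most $U$. Therefore

$$\bar y_i^P\ge r^DP_i(\bar x)-\Theta\eta',\qquad N_i(\bar x)\ge r^D\bar y_i^N-\Theta\eta'.$$

We also have $\bar y^N_i\ge r\bar y_i^P-\eta'$ and $r^{2D+1}\ge1-2(2D+1)\varepsilon'=1-\varepsilon/2$. Combining these,

$$N_i(\bar x)\ge(1-\varepsilon/2)P_i(\bar x)-\eta/4. \tag{5.3}$$

For $i\ge1$, (5.3) implies the second inequality of (1.1). For $i=0$, it gives $f(\bar x)\le(1+\varepsilon)(\tau+\eta/4)$.

*Bisection.* Begin with $\tau=mU$, where output (I) proves (P) infeasible. Otherwise, $O(\log(mU/\eta))$ bisection steps give an output of type (II) for some $\tau\le f^*+\eta/4$. The corresponding $\bar x$ satisfies (1.1). If $f=0$, the first run suffices. Q.E.D.

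## 6. Relation to Known Methods

### 6.1 Mixed Packing and Covering

Let $P$ and $C$ be nonnegative matrices with $m$ columns, and let $Z$ be their total number of nonzeros, rows and columns. The problem is to find

$$x\ge0\quad\text{with}\quad Px\le\mathbf 1,\quad Cx\ge\mathbf 1. \tag{6.1}$$

Here even the logarithmic dependence on the data can be removed.

**Proposition 5** For $\varepsilon\in(0,1/2]$, an expected $O(Z\varepsilon^{-1}\log^5(Z/\varepsilon))$ operations either establish that (6.1) is infeasible or yield $x\ge0$ with $Px\le(1+\varepsilon)\mathbf 1$ and $Cx\ge\mathbf 1$.

**Proof:** A variable absent from $P$ can be set large enough to satisfy every covering row that contains it. Delete such variables and rows. If no variable remains, the problem is trivial. Otherwise scale the remaining variables so that every column of $P$ has largest entry 1. Any solution then satisfies $x\le\mathbf 1$.

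Put $\delta=\varepsilon/10$, and obtain $C'$ from $C$ by lowering every entry above $m/\delta$ to $m/\delta$. If $x$ solves (6.1), then $x+(\delta/m)\mathbf 1$ solves

$$x\in[0,2]^m,\qquad Px\le(1+\delta)\mathbf 1,\qquad C'x\ge\mathbf 1. \tag{6.2}$$

Apply Proposition 4 to (6.2) with $f=0$, $U=m/\delta$ and both tolerances equal to $\delta$. If (6.2) is infeasible, so is (6.1). Otherwise we obtain $\bar x$ with

$$(1-\delta)P\bar x\le(1+4\delta)\mathbf 1,\qquad(1+\delta)C\bar x\ge(1-2\delta)\mathbf 1.$$

Take $x=\bar x(1+\delta)/(1-2\delta)$. This vector has the required properties, because for $\delta\le1/20$

$$\frac{(1+4\delta)(1+\delta)}{(1-\delta)(1-2\delta)}\le1+10\delta.$$

Q.E.D.

Young's algorithm [8] for this problem is deterministic and takes $\tilde O(Z/\varepsilon^2)$ operations. Allen-Zhu and Orecchia [9] and Wang, Rao and Mahoney [10] reach $\tilde O(Z/\varepsilon)$ by randomized coordinate methods, for pure packing and pure covering. For the mixed problem, Boob, Sawlani and Wang [13] use Sherman's area convexity [12] to obtain $\tilde O(wZ/\varepsilon)$, where $w$ is the largest number of nonzeros in a constraint. Proposition 5 removes the factor $w$.

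### 6.2 Implicitly Given Polytopes

Changing one price at a time is also useful when $S$ is not a box, since the Lagrangian subproblem can often be updated much faster than it can be solved afresh.

Consider a connected graph with $n$ edges, at least two nodes, and capacities $u_e\in[1,U]$. A *fractional tree packing* assigns nonnegative weights to spanning trees so that the trees containing $e$ have total weight at most $u_e$. Let $\tau^*$ be the largest possible total weight.

We use the following result of Holm, de Lichtenberg and Thorup [14]: starting from an empty graph on $\nu$ nodes, a minimum spanning forest can be maintained deterministically in $O(\log^4\nu)$ amortized time per edge insertion or deletion.

**Proposition 6** For $\varepsilon\in(0,1/2]$, a fractional tree packing of weight at least $(1-\varepsilon)\tau^*$ can be found in an expected $n\varepsilon^{-1}\log^{O(1)}(nU/\varepsilon)$ operations. It is represented by an initial tree, a list of edge exchanges, and the weights.

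**Proof:** We have $1\le\tau^*\le nU$. For $\tau\in(0,nU]$, apply Proposition 2 with $S$ the spanning tree polytope, $c_e(x)=u_e-\tau x_e$, and both tolerances equal to $\delta=\varepsilon/4$.

The oracle is a minimum spanning tree computation with weights $p$, ties being broken by edge index. A change of one price is one deletion followed by one insertion, and it changes $O(1)$ edges of the tree. By [14] and Proposition 2(c), one run meets the stated bound.

Output (I) shows that $\tau>\tau^*$. Output (II) gives $(1-\delta)\tau\bar x_e\le(1+2\delta)u_e$ for every $e$, and hence a packing of weight at least $(1-3\delta)\tau$. Bisection on $\tau$ to within $\delta$ yields weight at least $(1-3\delta)(\tau^*-\delta)\ge(1-\varepsilon)\tau^*$. Q.E.D.

The use of dynamic spanning trees for this problem is due to Chekuri and Quanrud [15], who obtain $\tilde O(n/\varepsilon^2)$ with multiplicative weights.

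**Notes:**

1. Cutting plane methods need only $\tilde O(n)$ oracle calls, but they spend on the order of $n^2$ further operations per call [16] and change all prices at once. They do not give nearly linear running times.

2. Klein and Young [17] prove a lower bound proportional to $\varepsilon^{-2}$ for Dantzig–Wolfe methods. It applies only while the number of iterations is smaller than the number of constraints, so it is consistent with Proposition 2.

### 6.3 Origins of the Technique

Several ingredients come from Monte Carlo simulation. Overrelaxing a coordinate across a level set is used in slice sampling [18]. Moving one coordinate until the next collision is the basis of event-chain algorithms [19]. Clocks of the form (2.7), and the balance of fluxes behind Lemma 4, are those of rejection-free and zig-zag samplers [20], [21]. In the zig-zag analogy, $v$ is the position and $p$ determines its velocity.

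In optimization, Diakonikolas and Jordan [22] observed that the time-averaged gradient decays along a frictionless Hamiltonian flow. Wang [23] interpreted successive overrelaxation on quadratics as a coordinatewise Hamiltonian flow. The summation over records in Lemma 5 is in the spirit of Moser and Tardos [24].

What is added here is the adaptive scale of each constraint, together with Lemmas 1 and 5. They turn an invariant measure into a relative error bound for every constraint, without any estimate of mixing time.

## 7. Conclusion and Extensions

For bounded systems with a Lagrangian oracle, $\tilde O(n/\varepsilon)$ single-price steps suffice in expectation to prove infeasibility or to satisfy every constraint in the relative sense of (1.2). Curvature plays no role, and scaling enters only through logarithms.

The method differs from the classical ones in that it is not an ascent method and its primal output is an average. We have not optimized the constants or the powers of the logarithm, analyzed rounding errors, or tested the method numerically. Nor do we claim that $1/\varepsilon$ is the best possible dependence. We leave open whether the same bounds can be achieved deterministically, with a Lagrangian oracle that has only relative accuracy $\varepsilon$, or in $\tilde O(1/\varepsilon)$ parallel rounds.
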